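# MINIMAX ESTIMATION OF A NORMAL MEAN VECTOR WITH UNKNOWN COVARIANCE MATRIX: THE SIZE OF THE ATTAINABLE GAIN

Claude

*Autonomous unpublished manuscript*

The mean $\mu$ of a $p$-variate normal vector $X$, $p\ge3$, is to be estimated under quadratic loss with a known positive definite matrix $Q$. The covariance matrix $\Sigma$ is completely unknown, and an independent, possibly singular, Wishart matrix with $n\ge3$ degrees of freedom is observed. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $Q\Sigma$, and let $T_k=\sigma_k+\dots+\sigma_p$. An explicit minimax estimator is constructed whose gain over $X$ is at least an absolute constant times $(T_2T_3)^{1/2}$ whenever $\mu'\Sigma^{-1}\mu\le1$. For each fixed $n$ this order is the best that a minimax estimator can guarantee, uniformly in $p$ and the eigenvalues. As $T_1/\sigma_1\to\infty$, the same estimator also attains the full gain of the best scalar multiple of $X$, uniformly in $\mu$, $p$ and $n\ge3$.

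*AMS 2020 subject classifications.* Primary 62C20; secondary 62H12, 62J07.

*Key words and phrases.* Integration by parts, unbiased estimation of risk, singular Wishart distribution, effective rank.

## 1. Introduction

Let $X\sim N_p(\mu,\Sigma)$, $p\ge3$, and let $W$ be an independent Wishart matrix with parameter $\Sigma$ and $n$ degrees of freedom. A normal sample of size $n+1$ reduces to this form by sufficiency. Nothing is known about $\Sigma$ except that it is positive definite. The loss in estimating $\mu$ by $\delta$ is

$$L(\delta;\mu,\Sigma)=(\delta-\mu)'Q(\delta-\mu)/\operatorname{tr}(Q\Sigma),\tag{1.1}$$

with $Q$ known and positive definite. Since $X$ is minimax with constant risk, $\delta$ is minimax exactly when its *gain*

$$\Delta(\delta;\mu,\Sigma)=\operatorname{tr}(Q\Sigma)-E[(\delta-\mu)'Q(\delta-\mu)]\tag{1.2}$$

is never negative. Write $\sigma_1\ge\dots\ge\sigma_p$ for the eigenvalues of $Q\Sigma$ and $T_k=\sum_{j\ge k}\sigma_j$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

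For known $\Sigma$, minimax estimators were found by Bock (1975) and Berger (1976), and Berger (1982) and Tan (2015) showed how to select ones with large gain. A useful standard is the James–Stein type estimator with constant $(T_1-2\sigma_1)_+$. Its gain is at least $(T_1-2\sigma_1)_+^2E[(X'QX)^{-1}]$ [Tan (2015), (13)]. When the effective rank $T_1/\sigma_1$ is large, this secures nearly all of $T_1^2/(T_1+\mu'Q\mu)$, which is the gain of the best multiple of $X$ chosen with knowledge of $\mu$ and $\Sigma$.

For unknown $\Sigma$, minimax estimators are due to Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979), Berger and Haff (1983) and Gleser (1986). All use $W^{-1}$. Theorem 2 of Gleser (1986), the starting point of this paper, requires $n>p+1$ and limits the shrinkage by the smallest eigenvalue of $W$. Its estimators never gain more than $p^2\sigma_p$ (see Section 4), so a single direction of small variance removes their advantage. Chételat and Wells (2012) allow singular $W$, but use the invariant loss $Q=\Sigma^{-1}$. Wang, Tong, Cao and Miao (2014) treat known $Q$ and approach the optimal linear shrinkage as $p\to\infty$. They assume eigenvalues bounded away from $0$ and $\infty$, and do not establish minimaxity.

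The present paper asks how much can be gained while remaining exactly minimax over all $\Sigma$. Section 2 extends Gleser's method of "seed" functions to every $n\ge3$. Section 3 uses it to construct a minimax estimator $\delta^*$. Section 4 shows that, for all $n\ge3$, $p\ge3$, $\mu$ and $\Sigma$,

$$\Delta(\delta^*;\mu,\Sigma)\ge c\,(T_2T_3)^{1/2}\exp(-\mu'\Sigma^{-1}\mu/2),\tag{1.3}$$

$$\Delta(\delta^*;\mu,\Sigma)\ge(T_1-C\sigma_1)_+^2\,E[(X'QX)^{-1}]\ge\frac{(T_1-C\sigma_1)_+^2}{T_1+\mu'Q\mu}.\tag{1.4}$$

Thus four observations suffice to recover the known-covariance standard, with 2 replaced by an absolute constant.

Section 5 gives a converse to (1.3). Let $\underline\Delta(\delta;\sigma)$ be the infimum of the gain over all $(\mu,\Sigma)$ such that $Q\Sigma$ has eigenvalues $\sigma=(\sigma_1,\dots,\sigma_p)$ and $\mu'\Sigma^{-1}\mu\le1$. Then every minimax estimator satisfies

$$\underline\Delta(\delta;\sigma)\le Cn\,(T_2T_3)^{1/2}.\tag{1.5}$$

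For fixed $n\ge3$, the single estimator $\delta^*$ therefore has the optimal order of guaranteed gain for every $p$ and every $\sigma$. The factor $n$ between (1.3) and (1.5) is not claimed to be sharp. The absolute constants have not been optimized, and the one in (1.4) is large. A simpler estimator with a small explicit constant is also given.

## 2. The basic identity

If $Q=SS'$, the transformation $(X,W)\mapsto(S'X,S'WS)$ reduces the problem to the case $Q=I$, which is assumed from now on. In Sections 2–4, $n\ge3$. Write $W=YY'$, where the columns $Y_1,\dots,Y_n$ of $Y$ are independent $N_p(0,\Sigma)$ vectors, and let $l_1\ge\dots\ge l_p$ be the eigenvalues of $W$. The open set

$$\Omega=\{(x,Y):x\ne0,\ \operatorname{rank}Y\ge3\}$$

has probability one.

On $\Omega$ the equation

$$\operatorname{tr}[W(W+\tau I)^{-1}]=2\tag{2.1}$$

has a unique root $\tau>0$, which is smooth in $Y$ by the implicit function theorem. Put

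$$P=W(W+\tau I)^{-1},\qquad A=I-P,\qquad\gamma=\operatorname{tr}(PA),\qquad U=PA/\gamma.$$

The matrices $P,A,U$ commute and lie between $0$ and $I$. Also $\operatorname{tr}P=2$ and $WA=\tau P$, so that

$$2\tau=\operatorname{tr}(WA)\le\operatorname{tr}W.\tag{2.2}$$

Let a dot denote differentiation along a curve in $Y$. From $A=\tau(W+\tau I)^{-1}$ and $\operatorname{tr}\dot A=0$,

$$\dot A=\frac{\dot\tau}{\tau}PA-\frac{A\dot WA}{\tau},\qquad\frac{\dot\tau}{\tau}=\frac{\operatorname{tr}(A^2\dot W)}{\tau\gamma}.\tag{2.3}$$

A *seed* is a locally Lipschitz map $h:\Omega\to\mathbb R^p$. Define, almost everywhere,

$$t_h=\sum_{r=1}^n\nabla_{Y_r}(Y_r'h),\qquad d_h=\operatorname{div}_x(Wh).$$

For a scalar function $g$ let $\mathcal D_hg=(\partial g/\partial Y)Y'h$. Thus, for $e\in\mathbb R^p$, $e'\mathcal D_hg$ is the derivative of $g$ along $\dot Y=eh'Y$, for which $\dot W=eh'W+Whe'$. The product rule and (2.3) give

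$$t_{gh}=g\,t_h+\mathcal D_hg,\qquad d_{gh}=g\,d_h+(Wh)'\nabla_xg,\tag{2.4}$$

$$\mathcal D_h\log\tau=2Uh,\qquad\mathcal D_h\log\operatorname{tr}W=2Wh/\operatorname{tr}W.\tag{2.5}$$

For $n>p+1$, the next identity is Theorem 1 of Gleser (1986) in a different normalization. The device of differentiating in $Y$ to handle singular $W$ is used by Konno (2009) and Chételat and Wells (2012).

**THEOREM 1.** *Let $n,p\ge3$, and let $h$ be a seed with $E(|h|^2+|t_h|^2+|d_h|)<\infty$. Then*

$$E[t_h'(X-\mu)]=E[d_h],\tag{2.6}$$

*and hence $\Delta(X-t_h;\mu,\Sigma)=E[M]$, where $M=2d_h-|t_h|^2$.*

**PROOF.** Suppose first that $h$ has compact support in $\Omega$, and put $f_r=Y_r'h$. Normal integration by parts [Stein (1981)], once in $Y_r$ and once in $X$, gives

$$E[(X-\mu)'\nabla_{Y_r}f_r]=E[(X-\mu)'\Sigma^{-1}Y_r\,f_r]=E[Y_r'\nabla_xf_r].$$

Summing over $r$ yields (2.6).

In general, take a smooth compactly supported $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$, and let

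$$\chi_k=\chi(k^{-1}\log\tau)\,\chi(k^{-1}\log\operatorname{tr}W)\,\chi(k^{-1}\log|x|).$$

This has compact support in $\Omega$. Indeed, $\tau\ge\tau_0>0$ is the closed condition $\operatorname{tr}[W(W+\tau_0I)^{-1}]\ge2$, which forces $\operatorname{rank}Y\ge3$. By (2.4) and (2.5),

$$|t_{\chi_kh}-\chi_kt_h|\le C|h|/k,\qquad|d_{\chi_kh}-\chi_kd_h|\le C|h|\operatorname{tr}W/(k|x|).$$

Since $p\ge3$, $E[(\operatorname{tr}W)^2/|X|^2]<\infty$. Apply (2.6) to $\chi_kh$ and let $k\to\infty$, using dominated convergence. Expanding $|X-t_h-\mu|^2$ gives the last assertion. □

## 3. A class of minimax estimators

Put $m=n-2$ and

$$v=Ax,\qquad q=x'Ax,\qquad\rho=\frac{x'PAx}{q},\qquad s=\frac{x'Ux}{q}=\frac\rho\gamma,\qquad G=\frac{\tau^2|v|^2}{q^2}.$$

Since $\gamma\le2$ and $q\le|x||v|$,

$$|v|^2=(1-\rho)q,\qquad\rho\le2s,\qquad G\ge\tau^2/|x|^2.\tag{3.1}$$

Consider the seeds

$$h=b(s)\,\tau v/q,\tag{3.2}$$

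where $b$ is either a positive constant or the function

$$b^*(s)=\frac{2}{m^2+4(n-1)\min(1,400s)}.\tag{3.3}$$

The latter decreases from $2/m^2$ to $2/n^2$. Let $\varepsilon=-sb'(s)/b(s)$. Thus $\varepsilon=1-bm^2/2\in[0,1)$ if $b=b^*$ and $s<1/400$, and $\varepsilon$ is taken to be $0$ in all other cases.

The matrix $A$ weights directions of large sample variance inversely to that variance, and the other directions almost equally. It is a smooth sample analogue of a pattern used by Tan (2015) for known $\Sigma$. Ridge inverses also appear in the work of Yuasa and Kubokawa (2020) on mean matrices.

To calculate $t_h$, write $\mathcal D=\mathcal D_v$. Let $e_i$ be the $i$th coordinate vector. Applying (2.3) to $\partial W/\partial Y_{ir}=e_iY_r'+Y_re_i'$ and summing over $r$,

$$t_v=nv+2UPv-Pv-(\operatorname{tr}P)v=(mI-P+2UP)v.$$

Along $\dot Y=ev'Y$, (2.3) becomes

$$\dot A=2(e'Uv)PA-Aev'P-Pve'A.$$

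The derivatives of $q$, $\rho q$ and $\gamma$ are $x'\dot Ax$, $x'(I-2A)\dot Ax$ and $\operatorname{tr}[(I-2A)\dot A]$. Off the null set $\{\rho=0\}$, let $y=v'Pv/(\rho q)\in[0,1]$. Then

$$\begin{aligned}
\mathcal D\log q&=2\rho(U-I)v,\\
\mathcal D\log(\rho q)&=2yv-2Pv+2(1-2y)Uv,\\
\mathcal D\log\gamma&=2[1-2\operatorname{tr}(AU)]Uv-2(P-A)Uv.
\end{aligned}$$

Hence $\mathcal D\log s=Jv$, where

$$J=2(y+\rho)I-2P+2U\{[2\operatorname{tr}(AU)-2y-\rho]I+P-A\}.$$

It now follows from (2.4) and (2.5) that

$$t_h=\frac{b\tau}{q}(K-\varepsilon J)v,\qquad K=(m+2\rho)I-P+2U\{(1-\rho)I+P\}.\tag{3.4}$$

This depends on $Y$ only through $W$. Write $\delta_b=X-t_h$ and $\delta^*=\delta_{b^*}$.

Next, $Wh=b\tau^2Px/q$ and $(Px)'\nabla_x\log s=2(1-\rho-y)$, so

$$d_h=\frac{2b\tau^2}{q}\{(1-\varepsilon)(1-\rho)+\varepsilon y\}\ge2b(1-\varepsilon)G,\tag{3.5}$$

with equality when $\varepsilon=0$. From $q\ge\tau|x|^2/(\tau+l_1)$ and (2.2), one has $\tau^2/q\le(\operatorname{tr}W)^2/|x|^2$. Since $K$ and $J$ are bounded, the integrability condition of Theorem 1 holds.

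**THEOREM 2.** *Let $n,p\ge3$. For constant $b$ with $0<b<4/n^2$, the unbiased estimate $M$ of the gain of $\delta_b$ satisfies*

$$M\ge b(4-bn^2)G.\tag{3.6}$$

*For $\delta^*$ it satisfies both*

$$M\ge\frac{2G}{9n^2}\qquad\text{and}\qquad M\ge\frac{4G}{m^2}(1-6600s)_+.\tag{3.7}$$

*All these estimators are minimax and have smaller risk than $X$ at every $(\mu,\Sigma)$.*

**PROOF.** Work in an eigenbasis of $W$. Let $\alpha_j$ and $u_j=\alpha_j(1-\alpha_j)/\gamma$ be the eigenvalues of $P$ and $U$.

First, $u_j\le1/2$. To see this, let $Z$ be a sum of independent Bernoulli variables with parameters $\alpha_i$, $i\ne j$. Then $Z$ is an integer with mean $2-\alpha_j$, so

$$0\le E[(Z-1)(Z-2)]=\sum_{i\ne j}\alpha_i(1-\alpha_i)-\alpha_j(1-\alpha_j).$$

Consequently the eigenvalues $m+2\rho-\alpha_j+2u_j(1-\rho+\alpha_j)$ of $K$ lie between $m-1\ge0$ and $m+1+\rho\le n$. Wherever $\varepsilon=0$ it follows that $|t_h|^2\le b^2n^2G$, and (3.5) gives (3.6). It also gives $M\ge4G/n^2$ for $\delta^*$ when $s\ge1/400$, which implies (3.7) there.

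Now let $b=b^*$ and $s<1/400$. The matrix in braces in $J$ has norm at most 4, and that in $K$ has norm at most 2. Thus the $j$th eigenvalue of $K-\varepsilon J$ differs from $m-2\varepsilon y$ by at most

$$\beta_j=2\rho+\alpha_j+12u_j\le9.$$

Since $m\ge1$, one has $|m-2\varepsilon y|\le m$. The square of this eigenvalue is therefore at most $m^2(1+\beta_j)^2\le m^2(1+11\beta_j)$. By (3.1),

$$\sum_j\beta_jv_j^2\le3\rho q+12sq\le\frac{18s|v|^2}{1-2s}.$$

Hence $|t_h|^2\le b^2m^2(1+200s)G$. On the other hand, (3.5) and $1-\varepsilon=bm^2/2$ give $d_h\ge b^2m^2G$. Therefore

$$M\ge b^2m^2(1-200s)G.$$

The first inequality in (3.7) follows from $b\ge2/n^2$ and $m\ge n/3$. The second follows from $b\ge2/[m^2(1+3200s)]$, which holds because $n-1\le2m^2$. Finally, $G>0$ on $\Omega$, and Theorem 1 applies. □

## 4. The size of the gain

Two lemmas convert Theorem 2 into bounds in terms of $\Sigma$.

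**LEMMA 1.** $E\tau\ge cn(T_2T_3)^{1/2}$.

**PROOF.** Let $L_k=\sum_{j\ge k}l_j$. Since $0\le P\le I$ and $\operatorname{tr}P=2$, one has $\operatorname{tr}(WP)\le l_1+l_2$. Thus (2.2) gives $2\tau\ge L_3$. Furthermore,

$$\frac{2\tau}{l_2}\ge(1-\alpha_1)+(1-\alpha_2)=\sum_{j\ge3}\alpha_j\ge\frac{L_3}{L_3+\tau}\ge\frac{L_3}{3\tau}.$$

Hence $L_2L_3=l_2L_3+L_3^2\le10\tau^2$.

Let $D(W)=\sum_{i<j<k}l_il_jl_k$, the sum of the principal $3\times3$ minors of $W$. Then $L_1L_2L_3/6\le D(W)\le L_1L_2L_3$, and likewise for $\Sigma$. In particular, $10\tau^2\ge D(W)/L_1$.

Each such minor of $W$ is distributed as the corresponding minor of $\Sigma$ times a product of independent $\chi^2_n$, $\chi^2_{n-1}$ and $\chi^2_{n-2}$ variables. Therefore $ED(W)=n(n-1)(n-2)D(\Sigma)$. By Minkowski's inequality,

$$E[D(W)^3]\le[ED(W)]^3\prod_{k=1}^3(1+2/k)(1+4/k)=350\,[ED(W)]^3.$$

With $D=D(W)$, Hölder's inequality gives $ED\le[E(D/L_1)^{1/2}]^{1/2}[EL_1]^{1/4}[ED^3]^{1/4}$. Since $EL_1=nT_1$,

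$$E(D/L_1)^{1/2}\ge\left[\frac{ED}{350\,nT_1}\right]^{1/2}\ge\left[\frac{(n-1)(n-2)T_2T_3}{2100}\right]^{1/2}.\qquad\square$$

**LEMMA 2.** *Let $E_W$ denote expectation over $W$ with $x\ne0$ fixed. Then*

$$E\tau\ge\tfrac12mT_1-(n+1)\sigma_1,\qquad E_W[\tau\min(1,s)]\le13(n+1)\sigma_1.$$

**PROOF.** Let $V=\operatorname{tr}(W^2)/\operatorname{tr}W-n^{-1}\operatorname{tr}W$. This is nonnegative because $W$ has rank at most $n$. Write $\operatorname{tr}(W^2)=\sum_rY_r'WY_r$ and integrate by parts in each $Y_r$. The Jacobian of $WY_r$ is $W+|Y_r|^2I+Y_rY_r'$, so

$$E\frac{\operatorname{tr}(W^2)}{\operatorname{tr}W}=T_1+(n+1)E\frac{\operatorname{tr}(\Sigma W)}{\operatorname{tr}W}-2E\frac{\operatorname{tr}(\Sigma W^2)}{(\operatorname{tr}W)^2}.$$

Hence $EV\le(n+1)\sigma_1$. Jensen's inequality with weights $l_j/\operatorname{tr}W$, applied to (2.1), gives $2\ge\operatorname{tr}W/[\tau+\operatorname{tr}(W^2)/\operatorname{tr}W]$. Equivalently,

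$$\tau\ge\frac{m}{2n}\operatorname{tr}W-V,\tag{4.1}$$

and the first assertion follows.

If $V\ge\operatorname{tr}W/12$, then $\tau\le6V$ by (2.2). Otherwise (4.1) gives $\tau\ge l_1/12$, so that $A\ge I/13$ and $\gamma\ge2/13$. Also,

$$\rho=1-\frac{|v|^2}{q}\le1-\frac q{|x|^2}=\frac{x'Px}{|x|^2}\le\frac{x'Wx}{\tau|x|^2}.$$

In either case $\tau\min(1,s)\le6V+7x'Wx/|x|^2$. Take expectations. □

**THEOREM 3.** *For all $n,p\ge3$ and all $(\mu,\Sigma)$, the minimax estimator $\delta^*$ satisfies* (1.3) *and* (1.4). *The simpler estimator $\delta_b$ with $b=2/n^2$ satisfies* (1.3) *and*

$$\Delta(\delta_b;\mu,\Sigma)\ge\left[\frac{n-2}{n}T_1-\frac{2(n+1)}{n}\sigma_1\right]_+^2E|X|^{-2}.\tag{4.2}$$

**PROOF.** For the seed (3.2) with $b=1$, one has $d_h=2G$ and

$$t_h'x=\tau\,x'KAx/q\ge(m+\rho)\tau\ge m\tau.$$

Thus (2.6) at $\mu=0$ gives $E_0G\ge mE\tau/2$. Since $G$ is nonnegative and even in $x$,

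$$E_\mu G=e^{-\mu'\Sigma^{-1}\mu/2}E_0[G\cosh(\mu'\Sigma^{-1}X)]\ge e^{-\mu'\Sigma^{-1}\mu/2}E_0G.\tag{4.3}$$

Both estimators have $M\ge2G/(9n^2)$, so (1.3) follows from Lemma 1.

For $\delta^*$, (3.7), (3.1) and Jensen's inequality give

$$E_WM\ge\frac{4}{m^2|x|^2}\{E_W[\tau(1-6600s)_+]\}^2.$$

By Lemma 2 and $n+1\le4m$,

$$E_W[\tau(1-6600s)_+]\ge E\tau-6600\,E_W[\tau\min(1,s)]\ge\tfrac12m(T_1-C\sigma_1).$$

Integrating over $X$ and using $E|X|^{-2}\ge(T_1+|\mu|^2)^{-1}$ proves (1.4).

For $b=2/n^2$, (3.6) gives $M\ge4\tau^2/(n^2|x|^2)$, and (4.2) follows from Lemma 2. □

The leading term of (1.4) cannot be improved, even if $\Sigma$ is known. Suppose that $\Delta\ge\vartheta T_1^2/(T_1+|\mu|^2)$ for all $\mu$. Under the prior $N(0,k\Sigma)$ no estimator has average gain above $T_1/(1+k)$, so Jensen's inequality gives $\vartheta\le1$. When $\Sigma=I$, letting $k\to\infty$ gives $\vartheta\le1-2/p$. A relative error of order $\sigma_1/T_1$ is therefore unavoidable in general.

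For comparison, consider an estimator covered by Theorem 2 of Gleser (1986). That theorem's hypothesis, with equations (3.2), (3.5) and (3.6) of that paper, gives

$$\Delta\le\frac{4(p-2)^2}{(n-p+3)^2}E\frac{l_p}{X'W^{-1}X}.$$

Here $l_p$ is at most a $\sigma_p\chi^2_n$ variable. Given $X$, the ratio $X'\Sigma^{-1}X/X'W^{-1}X$ is $\chi^2_{n-p+1}$. The Cauchy–Schwarz inequality and $E(X'\Sigma^{-1}X)^{-1}\le1/(p-2)$ yield

$$\Delta\le\frac{4(p-2)(n+1)}{n-p+3}\,\sigma_p\le p^2\sigma_p.$$

This tends to zero with $\sigma_p$, whereas the coefficient $(T_2T_3)^{1/2}$ in (1.3) does not when $p\ge4$.

## 5. A bound for all minimax estimators

The gain will be bounded by a Bayes argument in the manner of Brown (1971), using normal scale mixtures like those of Strawderman (1971). Ignorance of the eigenvectors of $\Sigma$ enters through integration by parts along rotations.

**THEOREM 4.** *Let $n\ge1$, $p\ge3$ and $\sigma_1\ge\dots\ge\sigma_p>0$. Suppose that $\Delta(\delta;\mu,\Sigma)\ge0$ for all $\mu$ and all $\Sigma$ with eigenvalues $\sigma$. Then*

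$$\underline\Delta(\delta;\sigma)\le Cn(T_2T_3)^{1/2}.$$

**PROOF.** Write $\underline\Delta=\underline\Delta(\delta;\sigma)$. If $T_3>\sigma_1$, then $\underline\Delta\le T_1\le3T_3$, which suffices. Otherwise put $k=2$ if $T_3\le\sigma_2$, and $k=1$ if $\sigma_2<T_3\le\sigma_1$. In both cases

$$T_{k+1}\le2\sigma_k.\tag{5.1}$$

Replace $\delta(x,Y)$ by the Haar average of $H'\delta(Hx,HY)$ over orthogonal $H$. By convexity of the loss, the gain at $\Sigma=\operatorname{diag}(\sigma)$ is still nonnegative, and is still at least $\underline\Delta$ when $\mu'\Sigma^{-1}\mu\le1$. Fix this $\Sigma$. The function $t=x-\delta$ now satisfies

$$t(Hx,HY)=Ht(x,Y),\qquad E|t|^2\le4T_1.$$

Let $z_j=x_j/\sigma_j^{1/2}$ and $\partial_j=\partial/\partial z_j$ for $j\le p$. Write $z=(z_1,\dots,z_k)$ for the first $k$ of these coordinates only.

*The prior.* If $k=1$, put $g_0=1$. If $k=2$, put $a=(T_3/\sigma_2)^{1/2}\le1$ and

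$$g_0=g_0(z_2)=\int e^{-\lambda z_2^2/2}\,d\nu(\lambda),\qquad d\nu(\lambda)=a\lambda^{a-1}d\lambda\quad\text{on }(0,1/4).$$

Let $\zeta=(1+z_2^2)^{1/2}$. For $0\le\beta\le1$,

$$\int\lambda^\beta e^{-\lambda z_2^2/4}d\nu\le e^{1/16}\,a\,\Gamma(a+\beta)\,(4/\zeta^2)^{a+\beta}.\tag{5.2}$$

Restricting the integral for $g_0$ to $\lambda<1/(4\zeta^2)$ gives a lower bound. Together these show that, when $k=2$,

$$c\,\zeta^{-2a}\le g_0\le C\zeta^{-2a},\qquad|z_2g_0'|\le Cg_0.\tag{5.3}$$

For $0<\eta\le1/4$, let $g(z)=g_0e^{-\eta|z|^2/2}$. For $0<\lambda\le1/2$, the function $e^{-\lambda u^2/2}$ is the convolution of the standard normal density with

$$(1-\lambda)^{-1/2}\exp\{-\lambda\theta^2/[2(1-\lambda)]\}\ge e^{-\theta^2/2}.$$

Hence $g$ is the marginal density of $z\sim N_k(\theta,I)$ under a finite measure $\Pi$ whose density is at least $e^{-|\theta|^2/2}/4$.

Take $\mu_i=\sigma_i^{1/2}\theta_i$ for $i\le k$ and $\mu_j=0$ for $j>k$. Let $F$ be the resulting marginal density of $(x,Y)$. It is a product in which $z$ has density $g$, while $Y$ and the $z_j$, $j>k$, have their centered normal laws. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(F)$. The posterior mean $S$ of $X-\mu$ has coordinates

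$$S_i=-\sigma_i^{1/2}\partial_i\log g\quad(i\le k),\qquad S_j=\sigma_j^{1/2}z_j\quad(j>k).$$

Consequently, for every vector field $N$ orthogonal to $t$,

$$c\,\underline\Delta\le\int\Delta\,d\Pi=2\langle t,S\rangle-\|t\|^2\le\|S+N\|^2.\tag{5.4}$$

In the end $\eta$ will tend to zero. The substitution $w=\eta^{1/2}z$ shows that

$$\eta^2\int(1+|z|^2)\,g\,dz\to0.\tag{5.5}$$

For $k=2$ this uses dominated convergence and the fact that $g_0$ vanishes at infinity. Terms whose norm tends to zero by (5.5) will be called negligible.

*Fields orthogonal to $t$.* For $i\le k$ and $j>i$, let $\Lambda=e_je_i'-e_ie_j'$. Let $\mathcal L$ denote differentiation along the rotations $\omega\mapsto e^{\phi\Lambda}\omega$ of $\omega=(x,Y)$. For smooth compactly supported $\Psi$, equivariance gives

$$\int t(\omega)\Psi(e^{-\phi\Lambda}\omega)\,d\omega=e^{\phi\Lambda}\int t\,\Psi\,d\omega.$$

Differentiating the $j$th coordinate at $\phi=0$ yields $\int(t_i\Psi+t_j\mathcal L\Psi)\,d\omega=0$. Cutoffs depending only on $|\omega|$ are annihilated by $\mathcal L$. Hence $F^{-1}(\Psi e_i+\mathcal L\Psi\,e_j)$ is orthogonal to $t$ for every smooth $\Psi$ for which this field lies in $L^2(F)$.

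On functions of $x$, the operator $(\sigma_j/\sigma_i)^{1/2}\mathcal L$ equals $z_i\partial_j-(\sigma_j/\sigma_i)z_j\partial_i$. It sends the log density of $Y$ to $-\xi_{ij}$, where

$$\xi_{ij}=(1-\sigma_j/\sigma_i)\,W_{ij}/(\sigma_i\sigma_j)^{1/2},\qquad E\xi_{ij}^2\le n.$$

The choice $\Psi=\sigma_j\sigma_i^{-1/2}f(z)F/g$ therefore produces the field

$$N_{ij}[f]=\frac{\sigma_jf}{\sigma_i^{1/2}g}\,e_i+\frac{\sigma_j^{1/2}}{g}\left\{z_i\partial_jf-1_{\{j>k\}}z_iz_jf-\frac{\sigma_j}{\sigma_i}z_j\partial_if-\xi_{ij}f\right\}e_j.\tag{5.6}$$

The fields used below grow at most polynomially, so they lie in $L^2(F)$.

*The coordinates $j>k$.* Let

$$f_i=\frac{g\,z_i}{1+|z|^2},\qquad N^{(1)}=\sum_{i\le k<j}N_{ij}[f_i].$$

For $j>k$, the $j$th coordinate of $S+N^{(1)}$ is

$$\sigma_j^{1/2}\left\{\frac{z_j}{1+|z|^2}-z_j\sum_{i\le k}\frac{\sigma_j}{\sigma_i}\frac{\partial_if_i}{g}-\sum_{i\le k}\frac{\xi_{ij}z_i}{1+|z|^2}\right\}.$$

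Here $|\partial_if_i|/g\le C/(1+|z|^2)+\eta$, by (5.3) when $k=2$ and directly when $k=1$. For $i\le k$, the $i$th coordinate of $N^{(1)}$ is $T_{k+1}\sigma_i^{-1/2}z_i/(1+|z|^2)$. By (5.1), its square is at most $2T_{k+1}/(1+|z|^2)$. Writing $S^\circ=\sum_{i\le k}S_ie_i$, it follows that

$$\|S-S^\circ+N^{(1)}\|^2\le CnT_{k+1}\int\frac{g_0}{1+|z|^2}\,dz+o(1).\tag{5.7}$$

If $k=1$, then $S^\circ=\sigma_1^{1/2}\eta z_1e_1$ is negligible. Thus (5.4) and (5.7) give $\underline\Delta\le CnT_2$. Since $T_2\le2T_3$ in this case, the assertion follows.

If $k=2$, the integral in (5.7) is at most $C\int\zeta^{-1-2a}dz_2\le C/a$. It remains to treat $S^\circ$.

*The first two coordinates when $k=2$.* Put $\kappa(u)=(1-e^{-u^2/2})/u$ and $w=\lambda^{1/2}z$. Define the smooth function

$$f_0=\frac{g_0(z_2)-g_0(|z|)}{z_1}=\int\lambda^{1/2}e^{-w_2^2/2}\kappa(w_1)\,d\nu.$$

Then $|z_1f_0|\le g_0$, and

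$$z_2\partial_1f_0=\int\lambda^{1/2}w_2e^{-w_2^2/2}\kappa'(w_1)\,d\nu,\qquad z_1\partial_2f_0-g_0'=\int\lambda^{1/2}w_2e^{-|w|^2/2}\,d\nu.$$

Each of these three integrands is at most $C\lambda^{1/2}e^{-w_2^2/4}\min(1,|w_1|^{-3/4})$ in absolute value. By (5.2) with $\beta=1/2$ and $\beta=1/8$, each integral is at most $CB$ in absolute value, where

$$B=a\,\zeta^{-1-2a}\min\{1,(\zeta/|z_1|)^{3/4}\}.$$

Let $N^{(2)}=N_{12}[f_0e^{-\eta|z|^2/2}]$. In $S^\circ+N^{(2)}$, the terms that come from differentiating $e^{-\eta|z|^2/2}$ are bounded by $C\sigma_1^{1/2}\eta|z|$, and so are negligible. Apart from these, the two nonzero coordinates are

$$\frac{\sigma_2f_0}{\sigma_1^{1/2}g_0}\qquad\text{and}\qquad\frac{\sigma_2^{1/2}}{g_0}\left\{z_1\partial_2f_0-g_0'-\frac{\sigma_2}{\sigma_1}z_2\partial_1f_0-\xi_{12}f_0\right\}.$$

By (5.3), integrating first over $z_1$,

$$\int\frac{B^2}{g_0}\,dz\le Ca^2\int\zeta^{-1-2a}dz_2\le Ca.$$

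Hence $\|S^\circ+N^{(2)}\|^2\le Cn\sigma_2a+o(1)$. Take $N=N^{(1)}+N^{(2)}$ in (5.4), use (5.7), and let $\eta\to0$. The result is

$$\underline\Delta\le Cn(\sigma_2a+T_3/a)=2Cn(\sigma_2T_3)^{1/2}\le2Cn(T_2T_3)^{1/2}.\qquad\square$$

Theorems 3 and 4 together show that, for all $n,p\ge3$ and all $\sigma$,

$$c\,(T_2T_3)^{1/2}\le\underline\Delta(\delta^*;\sigma)\le\sup_{\delta\text{ minimax}}\underline\Delta(\delta;\sigma)\le\min\{T_1,\;Cn(T_2T_3)^{1/2}\}.$$

Theorem 4 allows the estimator to depend on $\sigma$. For fixed $n\ge3$, knowing the eigenvalues can therefore improve the guaranteed gain only by a bounded factor.

Knowing the eigenvectors as well can improve it by an unbounded factor. Let $p=3$ and $\Sigma=\operatorname{diag}(1,u,u)$ with $0<u\le1$, so that $(T_2T_3)^{1/2}=2^{1/2}u$. By Stein's identity, Berger's (1976) estimator $X-\Sigma^{-1}X/(X'\Sigma^{-2}X)$ has gain $E(X'\Sigma^{-2}X)^{-1}$. As in (4.3), for $\mu'\Sigma^{-1}\mu\le1$ this is at least

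$$e^{-1/2}\,u\,E(uZ_1^2+Z_2^2+Z_3^2)^{-1},$$

where the $Z_i$ are independent standard normal variables. The expectation tends to infinity as $u\to0$. The bound (1.5) thus measures a real cost of not knowing $\Sigma$.
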